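# Information criteria for inhomogeneous spatial point processes with unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite information criteria for the intensity function of a point process require a model for the pair correlation function. We ask whether covariates can be selected consistently if the process is only known to be a thinned stationary process obeying a law of large numbers. We answer this for bounded covariates on convex windows, under infill, increasing domain and mixed asymptotics. A consistent rule exists if and only if the span of the covariates stays away from the functions $\exp(\zeta^\top u)$, $\zeta\in\mathbb C^d\setminus\{0\}$. Linear trends, exponential trends and (possibly damped) sine–cosine pairs are thus the only obstacles. In their absence, the Bayesian information criterion is consistent once the number of points is replaced by a sample size computed from displaced residuals.

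## 1 Introduction

A basic difficulty in selecting covariates for a point pattern is that random clustering can pass for a covariate effect. Choiruddin, Coeurjolly and Waagepetersen (2021), hereafter CCW, showed that for a Poisson process the sample size in the Bayesian information criterion (BIC) is the number of points. For other processes they proposed, following Gao and Song (2010), a composite BIC with effective degrees of freedom computed from a fitted pair correlation function. They found the estimated degrees of freedom very variable and left their improvement open. Consistency results for penalized composite likelihood (Thurman et al., 2015; Choiruddin et al., 2018) assume weak dependence, so that the order of the estimation error is known in advance.

This raises the question of whether any knowledge of the dependence is needed. The closest earlier work concerns testing. Random shift tests go back to Lotwick and Silverman (1982). Dvořák and Mrkvička (2022) apply them to covariate-weighted residuals and assess their level by simulation. Harris (2020) proves that a shift test of independence between two time series is conservative under stationarity alone, but no regression is fitted there. For linear regression with stationary Gaussian errors and a fixed number of observations, Pötscher and Preinerstorfer (2018) control the size of autocorrelation robust tests over all spectral densities. Their rank conditions involve trigonometric vectors and are the nearest relatives of our condition.

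In this paper we give a necessary and sufficient condition on the covariates for selection to be possible without such knowledge. The positive part needs no Gaussian limit, no second moments and no rate of convergence. The negative part applies to all selection rules. Three ideas are borrowed: displacing covariates against residuals, from Dvořák and Mrkvička; bounding a probability by counting exceptional shifts of one realization, from Harris; and normalizing by an inconsistent scale estimate, from Kiefer et al. (2000).

Section 2 states the problem and Section 3 introduces an effective sample size. Section 4 contains the criterion and the characterization. Section 5 studies false positives and Section 6 concludes. Proofs are in Appendices A–E.

## 2 Intensity model selection with unknown dependence

For $n\ge1$, a point process $\mathbf X_n$ with $N_n$ points is observed in $W_n\subset\mathbb R^d$. Its intensity function is
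$$\rho_n(u;\beta)=\theta_n\exp\{\beta^\top z_n(u)\},\qquad z_n=(1,z_{n1},\dots,z_{np})^\top ,$$
where $\theta_n>0$ is known and the covariates are Borel functions. Put $\tau_n=\theta_n|W_n|$. For a vector $b=(b_0,\dots,b_p)$ we write $b^\circ=(b_1,\dots,b_p)$. The aim is to find $I(\beta)=\{j\ge1:\beta_j\ne0\}$.

For $I\subset\{1,\dots,p\}$, let $\hat\beta_{I,n}$ maximize the composite log-likelihood
$$\ell_n(b)=\sum_{u\in\mathbf X_n}b^\top z_n(u)-\int_{W_n}\rho_n(u;b)\,du$$
subject to $I(b)\subset I$. The estimator in the full model is denoted by $\hat\beta_n$. We use the following conditions.

**[C1]** The windows are compact and convex with non-empty interior, and $\tau_n\to\infty$.

**[C2]** For some $M$ and all $n$, $\|z_n\|\le M$ on $W_n$, and the eigenvalues of $|W_n|^{-1}\int_{W_n}z_nz_n^\top$ are at least $1/M$.

**[C3]** There is a stationary point process $\mathbf Y_n$ on $\mathbb R^d$, with finite intensity $\lambda_n$, such that $\mathbf X_n$ is an independent thinning of $\mathbf Y_n\cap W_n$ with retention probabilities $\rho_n(\cdot;\beta)/\lambda_n$.

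**[C4]** For every uniformly bounded sequence of Borel functions $f_n$,
$$\tau_n^{-1}\Big\{\sum_{u\in\mathbf X_n}f_n(u)-\int_{W_n}f_n(u)\rho_n(u;\beta)\,du\Big\}\to0\quad\text{in probability}.$$

A *rule* is a sequence of subsets $\hat I_n$ computed from $\mathbf X_n$, $W_n$, $\theta_n$ and $z_n$. It is *universally consistent* if $\mathrm P\{\hat I_n=I(\beta)\}\to1$ for every $\beta$ and every sequence of processes satisfying C3–C4.

Condition C1 covers the double asymptotic framework of CCW. Condition C3 holds for a Cox process driven by $\rho_n(\cdot;\beta)\Lambda_n$, where $\Lambda_n$ is a stationary field with mean one. All Cox processes below are of this form.

If $\mathbf X_n$ has a pair correlation function $g_n$, put
$$\gamma_n=|W_n|^{-2}\int_{W_n}\int_{W_n}|g_n(u,v)-1|\,du\,dv .$$
The variable in C4 has variance $O(\tau_n^{-1}+\gamma_n)$, so C4 holds whenever $\gamma_n\to0$, however slowly. Discarding large clusters shows that C4 also holds for Neyman–Scott processes with parent intensity proportional to $\theta_n$ and a fixed cluster distribution of finite mean size. If the cluster size has infinite variance, the effective degrees of freedom of CCW are infinite.

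## 3 Effective sample size

### 3.1 Displaced residuals

Let $Q_n=\frac12W_n$. By convexity, the sets $y+Q_n$, $y\in Q_n$, lie in $W_n$ and cover it. For a signed measure $\mu$ on $W_n$ and $x,y\in Q_n$, define
$$F_\mu(x,y)=\frac1{|Q_n|}\int_{y+Q_n}z_n(u-y+x)\,\mu(du).$$
This integrates the covariates from the subwindow at $x$ against the part of $\mu$ in the subwindow at $y$. Define a seminorm by
$$[\mu]^2=\frac1{|Q_n|}\int_{Q_n}\|F_\mu(y,y)\|^2dy+\frac1{|Q_n|^2}\int_{Q_n}\int_{Q_n}\|F_\mu(x,y)\|^2dx\,dy .$$
We identify a function $f$ with the measure $f(u)\,du$. The inverse residual measure of the full model (cf. Baddeley et al., 2005) and our *effective sample size* are
$$\mathcal R_n=\sum_{u\in\mathbf X_n}\frac{\delta_u}{\rho_n(u;\hat\beta_n)}-1,\qquad m_n=\min\{N_n,\,[\mathcal R_n]^{-2}\}.$$
The estimators exist with probability tending to one, and all statistics may be defined arbitrarily otherwise.

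### 3.2 Framework and asymptotic results

Residuals can reveal the size of the noise only if the noise is not absorbed by the fit. The relevant quantity is
$$\Delta_n=\inf_{\zeta\in\mathbb C^d\setminus\{0\}}\frac{\min_{b\in\mathbb C^{p+1}}\int_{W_n}|\exp(\zeta^\top u)-b^\top z_n(u)|^2du}{\min_{b_0\in\mathbb C}\int_{W_n}|\exp(\zeta^\top u)-b_0|^2du}.$$
Thus $1-\Delta_n$ is the supremum of the $R^2$ obtained by regressing a complex exponential on the covariates. It does not involve the point pattern. Linear functions enter through the limit $\zeta\to0$.

**[C5]** $\liminf_{n\to\infty}\Delta_n>0$.

The next result says that a stationary random measure is unlikely to resemble a non-constant combination of such covariates. It is proved in Appendix B.

**Proposition 1.** *Given $d,p,M$ and $\Delta_0,\alpha>0$, there is $\epsilon>0$ with the following property. For every convex body $W$, all covariates $z$ satisfying the bounds in C2 and $\Delta\ge\Delta_0$, and every stationary locally finite random measure $\xi$ on $\mathbb R^d$,*
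$$\mathrm P\big\{[\xi-b^\top z]<\epsilon\|b^\circ\|\ \text{for some }b\in\mathbb R^{p+1}\big\}\le\alpha .$$

The following consequence, proved in Appendix C, justifies calling $m_n$ a sample size.

**Theorem 1.** *Assume C1–C5, where $\beta$ may depend on $n$ but stays bounded.*

*(i) We have $m_n\to\infty$ in probability and $\hat\beta_n^\circ-\beta^\circ=O_P(m_n^{-1/2})$.*

*(ii) If pair correlation functions exist, then $1/m_n=O_P(\tau_n^{-1}+\gamma_n)$.*

For Poisson processes and the cluster processes in Example 1 of CCW, $\gamma_n=O(1/\tau_n)$, so $m_n$ has the order of $N_n$. The following examples concern C5 and are verified in Appendix A.

**Example 1.** Call the design *rescaled* if $W_n=L_nW$ and $z_n(u)=z(u/L_n)$. This includes infill asymptotics and the simulation design of CCW. Then C5 fails exactly when the span of the coordinates of $z$ contains, up to null sets, one of the following:

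- a non-zero linear function;
- an exponential $\exp(a^\top u)$ with $a\ne0$;
- both $\exp(a^\top u)\cos(\omega^\top u)$ and $\exp(a^\top u)\sin(\omega^\top u)$ with $\omega\neq0$.

**Example 2.** Let $\bar z_n$ be the mean of $z_n$ over $W_n$. Condition C5 holds if the covariates have no dominant frequency, that is,
$$\sup_{\omega\in\mathbb R^d}|W_n|^{-1}\Big\|\int_{W_n}\{z_n(u)-\bar z_n\}\mathrm e^{-i\omega^\top u}du\Big\|\to0 .$$

## 4 Bayesian information criterion

### 4.1 A universally consistent criterion

We define the *displacement BIC* by
$$\mathrm{DBIC}_I=-2\,\frac{m_n}{N_n}\,\ell_n(\hat\beta_{I,n})+(|I|+1)\log m_n .$$
When $m_n=N_n$ this is the Poisson BIC of CCW. In general the sample size is changed both in front of the likelihood and inside the logarithm. The second change keeps the penalty of smaller order than $m_n$, however slowly $m_n$ grows.

**Theorem 2.** *Under C1–C5, a minimizer of $\mathrm{DBIC}_I$ equals $I(\beta)$ with probability tending to one. This remains true for a bounded sequence of parameters if $\beta_{\min}=\min_{j\in I(\beta)}|\beta_j|$ satisfies $m_n\beta_{\min}^2/\log m_n\to\infty$ in probability.*

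The proof is in Appendix C. If $\gamma_n=O(1/\tau_n)$, the last condition is $\tau_n\beta_{\min}^2/\log\tau_n\to\infty$. Under weak dependence, DBIC therefore detects effects of the same order as BIC does for Poisson data.

### 4.2 Necessity of the condition on the covariates

**Theorem 3.** *Assume C1–C2 and $\liminf\Delta_n=0$. Suppose that a rule satisfies $\mathrm P(\hat I_n=\emptyset)\to0$ for every fixed $\beta$ with $\beta^\circ\ne0$ and every sequence of Cox processes with $\gamma_n\to0$.*

*(i) There is a sequence of Cox processes with $\beta=0$ and $\gamma_n\to0$ for which $\limsup_n\mathrm P(\hat I_n\neq\emptyset)=1$.*

*(ii) For a rescaled design with $L_n\to\infty$, the field $\Lambda_n$ in (i) can be taken bounded and independent of $n$, with covariance tending to zero at infinity.*

The proof is in Appendix D. Theorems 2 and 3 together answer the question of the introduction.

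**Corollary 1.** *Under C1–C2, a universally consistent rule exists if and only if $\liminf\Delta_n>0$. In that case DBIC is such a rule.*

For instance, take one rescaled covariate on $W=[0,1]^2$. No rule is universally consistent for $z_1(u)=u_1$. DBIC is universally consistent for each of $u_1^2$, $\cos(2\pi u_1)$ and $\mathbf 1(u_1>1/2)$. The distinction is specific to selection, since $\hat\beta_n$ is consistent in all four cases.

## 5 False positives

For Poisson data, a null coefficient exceeds $t$ standard errors with a probability that has, in the limit, a Gaussian tail. With unknown dependence and generic smooth covariates the tail is $t^{-d}$, and no rule can improve this exponent. The proof is in Appendix E.

**Proposition 2.** *Consider a rescaled design satisfying C1–C2, with $z$ Lipschitz. Assume that if $v$ is a non-constant function in the real span of the coordinates of $z$, then no directional derivative of $v$ lies in that span.*

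*(i) Under C3–C4, with $C$ depending only on $W$, $z$ and $\beta$,*
$$\limsup_n\mathrm P\big(m_n^{1/2}\|\hat\beta_n^\circ-\beta^\circ\|>t\big)\le Ct^{-d},\qquad t>0 .$$

*(ii) Fix $t\ge1$ and $j\geq 1$. Suppose that, for large $n$, a rule selects $j$ with probability at least $1/2$ for the Poisson process whose only non-zero coefficient is $\beta_j=t\tau_n^{-1/2}$. Then $\liminf_n\mathrm P(j\in\hat I_n)\ge ct^{-d}$ for some Cox processes with $\beta=0$ and $\gamma_n=O(1/\tau_n)$. Here $c>0$ depends only on $W$ and $z$.*

## 6 Discussion

Consistent selection needs no model for the pair correlation function unless the covariates can imitate a linear trend or a complex exponential. A translate of such a function is a multiple of itself plus a constant. A stationary field can therefore reproduce it throughout the window without being aligned with the window. Under C5, imitation of the covariates requires an alignment that stationarity makes improbable.

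The results assume that $p$ is fixed and that the full intensity model is correct. They bypass the effective degrees of freedom and do not estimate them, so the corresponding problem for Akaike-type criteria remains open. The constant in Proposition 1 comes from a compactness argument and is not explicit. All results persist if $[\mathcal R_n]$ is multiplied by a positive constant. This constant will matter in finite samples, and we have not carried out a simulation study to calibrate it.

## A Notation and preliminary results

Let $B_r$ be the closed ball of radius $r$ about the origin. By John's theorem, an affine change of coordinates gives $B_1\subset W_n\subset B_d$. If intensities and measures are rescaled by the Jacobian, this preserves stationarity, C2–C4, $\tau_n$, $\gamma_n$, $\Delta_n$ and $m_n$. We use these coordinates throughout and often drop $n$.

Write $T_hf=f(\cdot+h)$ and $T_h\xi=\xi(\cdot+h)$. Let $\|\cdot\|_D$ and $\mathrm{dist}_D$ refer to $L^2(D)$, and let $V$ be the complex span of the coordinates of $z$. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d,p,M$.

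If $D\subset W$ and $|W\setminus D|\le|B_1|/(2M^3)$, then C2 gives, with $c_0^2=|B_1|/(2M)$,
$$\|b^\top z\|_D\ge c_0\|b\|,\qquad \mathrm{dist}_D(b^\top z,\mathbb C)\ge c_0\|b^\circ\|,\qquad b\in\mathbb C^{p+1}.\tag{1}$$

A *wave* is a non-constant function $\alpha_0+\alpha_1\exp(\zeta^\top u)$ or $\alpha_0+\zeta^\top u$ with complex coefficients. Affine waves are locally uniform limits of exponential ones. Hence $\Delta$ is the infimum of $\mathrm{dist}_W(\varphi,V)^2/\mathrm{dist}_W(\varphi,\mathbb C)^2$ over all waves $\varphi$.

**Lemma 1.** *Let $D$ be convex with $B_{1/2}\subset D\subset W$, and assume (1). Let $f=b^\top z$ with $b_0=0$ and $\|b\|=1$. There is $\epsilon_0=\epsilon_0(d,p,M)>0$ such that every wave with $\|\varphi-f\|_D\le\epsilon_0$ satisfies $\sup_{B_K}|\varphi|\le C_K$ for all $K$. If $\varphi$ is exponential, then also $\|\mathrm{Re}\,\zeta\|\le C$ and $|\alpha_1|\min(1,\|\zeta\|)\le C$.*

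*Proof.* The affine case follows from $\|\varphi\|_D\le C$. Otherwise put $g=\alpha_1\exp(\zeta^\top u)$ and $a=\mathrm{Re}\,\zeta$. For $a\neq0$ let $h=a/\|a\|^{3/2}$ and $D'=D\cap(D-h)$. Then
$$|D\setminus D'|\le C\|a\|^{-1/2},\qquad \|g\|_{D'}\le\exp(-\|a\|^{1/2})\|g\|_D .$$
So the ratio of the $L^1(D)$ norm of $g$ to its $L^2(D)$ norm tends to zero, uniformly, as $\|a\|\to\infty$. The same then holds for $g-\bar g=\varphi-\bar\varphi$, where bars denote means over $D$. But $\int_D|f-\bar f|\ge c_0^2/(2M)$, so this ratio is bounded below if $\epsilon_0$ is small. Thus $\|a\|\le C$.

For such $\zeta$ we have $\mathrm{dist}_{B_{1/2}}(\exp(\zeta^\top u),\mathbb C)\ge c\min(1,\|\zeta\|)$. This follows from Taylor's formula for small $\zeta$, the Riemann–Lebesgue lemma for large $\zeta$, and compactness in between. It gives the bound on $\alpha_1$. Finally, $|\exp(\zeta^\top u)-1|\le C_K\min(1,\|\zeta\|)$ on $B_K$, which bounds the oscillation of $\varphi$, and $\|\varphi\|_D\le C$. ∎

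Suppose that $\Delta_n\to0$ along a subsequence. After rescaling and subtracting constants, we obtain waves $\varphi_n$ and vectors $b_n\in\mathbb C^{p+1}$ with
$$b_{n0}=0,\qquad\|b_n\|=1,\qquad\|\varphi_n-b_n^\top z_n\|_{W_n}\to0 .\tag{2}$$

In Example 1 we may assume $b_n\to b$. The exponents $\zeta_n$ are bounded, since otherwise the exponential terms would tend weakly to zero along a subsequence and $b^\top z$ would be constant. Taking a convergent subsequence of exponents shows that $b^\top z$ is a wave, affine if $\zeta_n\to0$ or if the $\varphi_n$ are affine. Real and imaginary parts give the stated list. The converse is immediate.

In Example 2, suppose that (2) holds. By Lemma 1, $\varphi_n$ is a constant plus some $\exp(i\omega_n^\top u)$ times a function whose derivatives of each order are uniformly bounded on $B_{2d}$. After a smooth cutoff, these functions have Fourier transforms bounded in $L^1$. Hence $\varphi_n$ is asymptotically orthogonal to $b_n^\top(z_n-\bar z_n)$, contradicting (1) and (2).

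## B Proof of Proposition 1

For a deterministic locally finite measure $\xi$, define the set of well-fitted positions
$$G=\{t\in B_r:[T_t\xi-b^\top z]<\epsilon\|b^\circ\|\text{ for some }b\in\mathbb R^{p+1}\}.$$
Lemma 2 shows that if $G$ is large, then many translates of some element of $V$ are close to $V$. Lemma 3 deduces that $V$ is close to a wave.

**Lemma 2.** *Let $r<1/8$, $\epsilon\le1$ and $|G|\ge\sigma>0$. There are $v=b^\top z$ with $b_0=0$, $\|b\|=1$, and a Borel set $H\subset B_{2r}$ with $|H|\ge\sigma/4$, such that*
$$\mathrm{dist}_{(1-8r)W}(T_hv,V)^2\le C_{r,\sigma}\,\epsilon,\qquad h\in H .$$

*Proof.* For $t\in G$, let $b^t$ be the first suitable vector in an enumeration of $\mathbb Q^{p+1}$. Put $v^t=(b^t)^\top z$, $s_t=\|(b^t)^\circ\|$ and $F^t=F_{T_t\xi-v^t}$. Let $\mathcal P$ be the set of $(t,t')\in G^2$ with $s_{t'}\le s_t$, so that $|\mathcal P|\ge|G|^2/2$.

Take $(t,t')\in\mathcal P$ and put $h=t'-t$ and $f=T_hv^t-v^{t'}$. The vector $F_{T_t\xi}(x,y)$ depends on $t$ and $y$ only through $t+y$. Therefore $\xi$ cancels in the identity
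$$F^{t'}(x,y)-F^t(x,y+h)=\frac1{|Q|}\int_Qz(q+x)f(q+y)\,dq,\qquad x\in Q,\ y\in Q\cap(Q-h).\tag{3}$$

Let $E_y$ be the sum of the norms of (3) at $x=y$ and at $x=y+h$. The first coordinate of (3) gives $|b_0^t-b_0^{t'}|\le E_y+2Ms_t$. Substitute $f(q+y)=(b^t)^\top z(q+y+h)-(b^{t'})^\top z(q+y)$ for one factor of $f^2$ to obtain
$$\frac1{|Q|}\int_Qf(q+y)^2dq\le(|b_0^t-b_0^{t'}|+s_t)E_y\le E_y^2+3Ms_tE_y .\tag{4}$$

Put $J(t,t')=s_t^{-2}\int_{Q\cap(Q-h)}E_y^2\,dy$. We have
$$\tfrac14E_y^2\le\|F^{t'}(y,y)\|^2+\|F^t(y+h,y+h)\|^2+\|F^t(y,y+h)\|^2+\|F^{t'}(y+h,y)\|^2 .$$
Integrate the first two terms over $y$, the third over $(y,t')$, and the fourth over $(y,t)$. By the definition of the seminorm and $s_t^{-2}\le s_{t'}^{-2}$, each of these integrals, weighted by $s_t^{-2}$, is at most $C\epsilon^2$. Hence $\int_{\mathcal P}J\le C\epsilon^2|G|$.

By Markov's inequality, $J\le4C\epsilon^2/\sigma$ on a subset of $\mathcal P$ of measure at least $|G|^2/4$. Choose $t$ whose section has measure at least $|G|/4$. Let $H$ be the corresponding set of $h=t'-t$, and let $v=(v^t-b_0^t)/s_t$. For $h\in H$, (4) gives
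$$\int_{Q\cap(Q-h)}\int_Q s_t^{-2}f(q+y)^2\,dq\,dy\le C(J+J^{1/2})\le C_\sigma\epsilon .$$
If $u\in(1-8r)W$, then $u/2+B_{4r}\subset Q$. So every $y\in u/2+B_{2r}$ satisfies $y,\,y+h,\,u-y\in Q$. The left side is therefore at least $|B_{2r}|\,\|f/s_t\|^2_{(1-8r)W}$. Since $f/s_t\in T_hv+V$, the lemma follows. ∎

It is classical that a function whose translates span a finite-dimensional space is an exponential polynomial (Levi-Civita's equation; see Székelyhidi, 1991). Shulman (1996) studies the stability of this equation on groups. We need a local version, for a set of shifts of positive measure, with no control on the frequencies.

**Lemma 3.** *There are $r_0\in(0,1/8)$ and $C_1$, depending only on $d,p,M$, with the following property. Let $0<r\le r_0$, let $(W_n,z_n)$ satisfy C2, and let $v_n=b_n^\top z_n$ with $b_{n0}=0$, $\|b_n\|=1$. Suppose that Borel sets $H_n\subset B_{2r}$ satisfy $\inf_n|H_n|>0$ and*
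$$\sup_{h\in H_n}\mathrm{dist}_{(1-8r)W_n}(T_hv_n,V_n)\to0 .$$
*Then $\liminf\Delta_n\le C_1r$.*

*Proof.* By Blaschke's selection theorem, we may pass to a subsequence with $(1-r)W\subset W_n\subset(1+r)W$, where $W$ is convex and $B_1\subset W\subset B_d$. Put $D_j=\{1-(9+j)r\}W$ for $j=0,1,2$. Then $D_0\subset(1-8r)W_n$ and $D_{j+1}+B_r\subset D_j$. For $h\in B_{3r}$ we have $D_j+h\subset W_n$ and $|W_n\setminus(D_j+h)|\le Cr$. If $r_0$ is small, (1) holds on all these sets and $B_{1/2}\subset D_2$.

Fix a free ultrafilter on the indices. In this proof limits are taken along it, so every bounded numerical sequence has a limit. Statements about $n$ need only hold on a set in the ultrafilter. We write $f_n\simeq f_n'$ on $D$ if $\lim\|f_n-f_n'\|_D=0$, where $D$ may depend on $n$.

*Step 1: an invariant subspace.* Let $a_n(h)$ be the coefficient vector of the $L^2(D_0)$ projection of $T_hv_n$ onto $V_n$. By (1) these vectors are bounded. If $h_n\in H_n$ and $a=\lim a_n(h_n)$, then $a^\top z_n\simeq T_{h_n}v_n$ on $D_0$. Also $a^\circ\ne0$, by (1) on $D_0+h_n$.

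Call a sequence $H'=(H_n')$ of Borel subsets of the $H_n$ *large* if $\lim|H_n'|>0$. Let $U(H')$ be the complex span of all $\lim a_n(h_n)$ with $h_n\in H_n'$. Choose a large $H'$ for which $U=U(H')$ has minimal dimension. Every large sequence of subsets of the $H_n'$ then has the same span $U$.

Call a sequence $k=(k_n)$ in $B_r$ a *period* if for each $a\in U$ there is $a'\in U$ with
$$T_{k_n}(a^\top z_n)\simeq a'^\top z_n\quad\text{on }D_0\cap(D_0-k_n).$$
If $H'\cap(H'-k)$ is large, then $k$ is a period. Indeed, the vectors $a=\lim a_n(h_n)$ with $h_n,h_n+k_n\in H_n'$ span $U$, and for these we take $a'=\lim a_n(h_n+k_n)$.

A positive integer multiple of a period is again a period, provided it lies in $B_r$. This follows by telescoping, because $u,u+jk_n\in D_0$ implies that the intermediate points lie in $D_0$.

Now let $k$ be any sequence in $B_r$. Take an integer $m>|B_{3r}|/\lim|H_n'|$ and put $k'=k/m!$. The sets $H_n'+jk_n'$, $0\le j\le m$, lie in $B_{3r}$, so two of them overlap in positive limiting measure. Thus $jk'$ is a period for some $1\le j\le m$, and so is its multiple $k$. Hence every sequence in $B_r$ is a period.

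*Step 2: a common eigenvector.* Let $\mathbf e_0=(1,0,\dots,0)^\top$ and $U^+=U+\mathbb C\mathbf e_0$, which has dimension at least two. By Step 1 and (1), each $k$ determines a unique linear map $A_k$ of $U^+$ such that $T_{k_n}(a^\top z_n)\simeq(A_ka)^\top z_n$ on $D_1$. These maps fix $\mathbf e_0$. Comparing functions on $D_2$ shows that they commute and that $A_{-k}=A_k^{-1}$.

They therefore have a common eigenvector in $U^+/\mathbb C\mathbf e_0$. That is, for some $a$ with $\|a^\circ\|=1$,
$$A_ka=\chi_ka+c_k\mathbf e_0,\qquad\chi_k\ne0,\qquad\text{for all }k .$$
If $\chi_l\ne1$ for some $l$, replace $a$ by $a+c_l\mathbf e_0/(\chi_l-1)$. Then $c_l$ becomes zero, and $A_kA_la=A_lA_ka$ forces $c_k=0$ for all $k$. Put $w_n=a^\top z_n$. Since the sequence $k$ is arbitrary, one of the following holds:
$$\text{(a)}\ \ \sup_{h\in B_r}\mathrm{dist}_{D_1}(T_hw_n-w_n,\mathbb C)\to0,\qquad\text{(b)}\ \ \sup_{h\in B_r}\|w_n-\kappa_n(h)T_hw_n\|_{D_1}\to0 .$$
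Here $\kappa_n(h)$ is the least squares coefficient. It is continuous in $h$ and uniformly bounded by (1).

*Step 3: identification of $w_n$.* In case (a), let $w$ be the weak limit of $w_n$ in $L^2(D_0)$. Averaging translates over $B_r$ is a compact operator from $L^2(D_0)$ to $L^2(D_1)$. Averaging (a) therefore shows that $w_n\simeq w$ on $D_1$. Each $T_hw-w$ is constant on $D_1$. So the distributional derivatives of $w$ are constant, and $w$ is affine there.

In case (b), averaging over $h$ shows that on $D_2$, $w_n$ is asymptotically the convolution of $w_n\mathbf 1_{D_1}$ with a function bounded in $L^2$. As $\|w_n\|_{D_2}\ge c_0$, Plancherel's theorem yields frequencies $\omega_n$ with
$$\lim\Big|\int_{D_1}w_n(u)\mathrm e^{-i\omega_n^\top u}du\Big|>0 .$$
Put $\tilde w_n(u)=w_n(u)\mathrm e^{-i\omega_n^\top u}$. It satisfies (b) with $\tilde\kappa_n(h)=\kappa_n(h)\mathrm e^{i\omega_n^\top h}$. Let $w$ be its weak limit in $L^2(D_0)$.

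The equicontinuous functions $J_n(h)=\int_{D_1+h}\tilde w_n$ converge uniformly on $B_r$ to $J(h)=\int_{D_1+h}w$, and $J(0)\ne0$. Integrating (b) gives $\tilde\kappa_nJ_n\to J(0)$ uniformly. Since the $\tilde\kappa_n$ are bounded, $J$ is bounded away from zero, and $\tilde\kappa_n\to\kappa=J(0)/J$ uniformly.

Averaging translates with weight $\kappa$ is again a compact operator, so $\tilde w_n\simeq w$ on $D_1$. Moreover $T_hw=w/\kappa(h)$ there. Each partial derivative of $w$ is thus a multiple of $w$, and $w$ is a multiple of some $\exp(\zeta^\top u)$.

*Step 4: conclusion.* In both cases $w_n-a_0\simeq\varphi_n$ on $D_1$ for some waves $\varphi_n$, constants being excluded by (1). By Lemma 1, $|\varphi_n|\le C$ on $B_d$, with $C$ independent of $r$. Since $|W_n\setminus D_1|\le Cr$, we get $\lim\mathrm{dist}_{W_n}(\varphi_n,V_n)^2\le Cr$. Also $\lim\mathrm{dist}_{W_n}(\varphi_n,\mathbb C)\ge c_0$, which proves the lemma. ∎

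*Proof of Proposition 1.* Choose $r\le r_0$ with $C_1r<\Delta_0$. If the claim fails, there are $W_n$, $z_n$ and $\xi_n$, with $\Delta_n\ge\Delta_0$, for which the probability exceeds $\alpha$ at $\epsilon=1/n$. By stationarity and Fubini's theorem, $\mathbb E|G|>\alpha|B_r|$. So some realization of $\xi_n$ has $|G|\ge\alpha|B_r|$. Lemmas 2 and 3 give $\liminf\Delta_n\le C_1r$, a contradiction. ∎

## C Proofs of Theorems 1 and 2

Constants may now also depend on the bound for $\beta$. Inequalities between random variables are understood to hold with probability tending to one.

*Proof of Theorem 1.* The function $\tau^{-1}\ell$ is concave, and its Hessian has eigenvalues in $[-C,-c]$ on the ball of radius two about $\beta$. Its gradient at $\beta$ is $o_P(1)$ by C4. Hence $\hat\beta$ exists, and $\eta=\hat\beta-\beta$ satisfies
$$\|\eta\|\le C\|\tau^{-1}\nabla\ell(\beta)\|=o_P(1).$$
A strictly concave function with a maximum has compact upper level sets, so the $\hat\beta_I$ exist too. By C4, $c\le N/\tau\le C$.

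Put $\mu=\sum_{u\in\mathbf X}\delta_u/\rho(u;\beta)$, so that $\mu(W)=O_P(1)$. For uniformly bounded $f=f_n$ we claim that
$$[f(\mu-1)]=o_P(1).\tag{5}$$
Let $F=F_{f(\mu-1)}$. Condition C4 gives $F(x_n,y_n)=o_P(1)$ for all sequences $x_n,y_n$, and hence $\sup_{x,y}\mathbb E\min\{1,\|F(x,y)\|\}\to0$. Since $\|F\|^2\le C\{1+\mu(W)\}^2\min(1,\|F\|)$, (5) follows.

Now $\mathcal R=\exp(-\eta^\top z)\mu-1$, so
$$[\mathcal R]\le[\mu-1]+C\|\eta\|\mu(W)=o_P(1).$$
Thus $m_n\to\infty$ in probability. If $g_n$ exists, both $[\mu-1]$ and $\|\tau^{-1}\nabla\ell(\beta)\|$ have second moment $O(\tau^{-1}+\gamma_n)$. This proves (ii).

For the rate in (i), put $w=(\eta^\circ)^\top z^\circ$ and $b=(\mathrm e^{\eta_0},\eta^\circ)$. Then
$$\mu-b^\top z=\mathrm e^{\eta_0}\mathcal R+w(\mu-1)+(1-w-\mathrm e^{-w})\mu .$$
Let $\xi=\lambda^{-1}\sum_{u\in\mathbf Y}\delta_u$, which is stationary. Applying (5) to each covariate gives
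$$[\xi-b^\top z]\le2[\mathcal R]+[\mu-\xi]+o_P(1)\|\eta^\circ\| .$$
Define
$$S=\sup_{b^\circ\neq 0}\frac{\|b^\circ\|}{[\xi-b^\top z]},\qquad Z=\tau^{1/2}[\mu-\xi].$$
By Proposition 1, $S=O_P(1)$. We have $\|\eta^\circ\|\le S[\xi-b^\top z]$, and the term $S\,o_P(1)\|\eta^\circ\|$ can be absorbed into the left side. Since $m_n^{1/2}[\mathcal R]\le1$ and $m_n\le C\tau$,
$$m_n^{1/2}\|\eta^\circ\|\le CS(1+Z).\tag{6}$$

Given $\mathbf Y$, the vector $F_{\mu-\xi}(x,y)$ is a sum of independent centred terms. They are bounded by $C/\tau$ and have total variance at most $C\xi(W)/\tau$. Rosenthal's and Jensen's inequalities give
$$\mathbb E(Z^{2d}\mid\mathbf Y)\le C\{1+\xi(W)\}^d .\tag{7}$$
As $\mathbb E\xi(W)=|W|$, we have $Z=O_P(1)$, and (i) follows from (6). ∎

*Proof of Theorem 2.* Put $\mathrm{Dev}_I=2\{\ell(\hat\beta)-\ell(\hat\beta_I)\}/N\ge0$ and $I_0=I(\beta)$. Up to a term not depending on $I$, the criterion is $m_n\mathrm{Dev}_I+|I|\log m_n$.

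The vector $(\hat\beta_0,\beta^\circ)$ belongs to the model $I_0$. Expanding $\ell$ about $\hat\beta$ gives $m_n\mathrm{Dev}_{I_0}\le Cm_n\|\eta^\circ\|^2=O_P(1)$. If $I\supsetneq I_0$, it follows that
$$\mathrm{DBIC}_I-\mathrm{DBIC}_{I_0}\ge\log m_n-O_P(1).$$
If $I\not\supset I_0$, every vector of the model $I$ is at distance at least $\beta_{\min}/2$ from $\hat\beta$, because $\|\eta^\circ\|=o_P(\beta_{\min})$. Concavity and the Hessian bound then give
$$\mathrm{DBIC}_I-\mathrm{DBIC}_{I_0}\ge c\,m_n\beta_{\min}^2-p\log m_n-O_P(1).$$
Both lower bounds tend to infinity in probability. ∎

## D Proof of Theorem 3

We first build a stationary field that is a wave throughout the window with high probability. We then hide the small difference between this wave and the covariates. The last step is a diagonal construction of the kind used in impossibility results for ergodic processes, such as that of Ornstein and Weiss (1990).

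By coupling, Cox processes on $W$ with random intensities $\Psi$ and $\Psi'$ satisfy
$$d_{TV}\le\mathbb E\int_W|\Psi-\Psi'| .\tag{8}$$

*Step 1: random waves.* Take $\varphi_n$ and $b_n$ as in (2), and fix an integer $k\ge2$. Consider a stationary Poisson process of centres $x$, carrying independent uniform phases $\phi_x$. Let $x(u)$ be the centre nearest to $u$, and put
$$\psi_n(u)=\mathrm{Re}\big\{\mathrm e^{i\phi_{x(u)}}\varphi_n(u-x(u))\big\}\,\mathbf 1\{\|u-x(u)\|\le K\}.$$
Let $\Omega_k$ be the event that all points of $B_d$ have the same nearest centre $x$, with $\|x\|\le K-d$. Choose the intensity of centres small, and then $K$ large, so that $\mathrm P(\Omega_k)\ge1-1/k$.

The field $\psi_n$ is stationary, has dependence range $2K$, and is bounded uniformly in $n$ by Lemma 1. For $\varepsilon>0$ depending only on $k$, put
$$\Gamma_n=\exp(\varepsilon\psi_n)/\mathbb E\exp\{\varepsilon\psi_n(0)\}.$$
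On $\Omega_k$ we have $\varphi_n(\cdot-x)=\chi\varphi_n+\chi'$, where $|\chi|$, $1/|\chi|$ and $|\chi'|$ are bounded uniformly in $n$ by Lemma 1. Hence, on $W_n$,
$$\log\Gamma_n=\tilde\beta_n^\top z_n+\varepsilon\,\mathrm{Re}\{\mathrm e^{i\phi_x}\chi(\varphi_n-b_n^\top z_n)\},\qquad\tilde\beta_n^\circ=\varepsilon\,\mathrm{Re}(\mathrm e^{i\phi_x}\chi b_n^\circ),\tag{9}$$
where the real random vectors $\tilde\beta_n$ are uniformly bounded.

Along a further subsequence, the law of $\tilde\beta_n$ given $\Omega_k$ converges to the law of some $\tilde\beta$. The uniform phase gives $\mathrm P(\|\tilde\beta_n^\circ\|<s\mid\Omega_k)\le C_ks$, so $\tilde\beta^\circ\ne0$ almost surely. By Skorokhod's representation, (2) and (9), we can couple $\tilde\beta$ with $\Gamma_n$ conditioned on $\Omega_k$ so that
$$\epsilon_n:=\mathbb E\int_{W_n}|\log\Gamma_n-\tilde\beta^\top z_n|\to0 .$$

*Step 2: hiding the remainder.* Choose $\nu_n\to\infty$ with $\nu_n\epsilon_n\to0$. Independently of Step 1, let $\{y_j\}$ be a Poisson process of intensity $\nu_n$, with independent standard exponential marks $E_j$. Put
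$$\Pi_n(u)=\frac1{\nu_n|B_s|}\sum_jE_j\mathbf 1\{u\in y_j+B_s\}.$$
This stationary field has mean one. Its covariance function is non-negative with integral $2/\nu_n$.

For a positive function $f$ on $W_n$ with bounded logarithm, let $P_f$ be the law of the Cox process driven by $\theta_nf\Pi_n$. For fixed $n$ we claim that
$$\limsup_{s\to0}d_{TV}(P_f,P_{f'})\le\nu_n\int_{W_n}|\log f-\log f'| .\tag{10}$$
Extend $f$ by zero, and replace $f(u)$ by $f(y_j)$ in the $j$th term of $f\Pi_n$. By (8), this changes the law by at most $\theta_n\sup_{h\in B_s}\int|T_hf-f|$, which tends to zero with $s$. The new field is a function of the marked points $(y_j,f(y_j)E_j)$ with $y_j\in W_n$. Exponential laws with means $f(y)$ and $f'(y)$ are within $|\log f(y)-\log f'(y)|$ in total variation. Coupling the marks one by one proves (10).

By (10) and the reverse Fatou lemma, we can choose $s=s_n$ so that, under the coupling of Step 1,
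$$\mathbb E\,d_{TV}\big(P_{\Gamma_n},P_{\exp(\tilde\beta^\top z_n)}\big)\to0 .\tag{11}$$

*Step 3: proof of (i).* Put $\Pi_n=1$ off the subsequence. For each fixed $\beta$ with $\beta^\circ\ne0$, the Cox processes driven by $\rho_n(\cdot;\beta)\Pi_n$ have $\gamma_n\to0$. By hypothesis they satisfy $\mathrm P(\hat I_n\ne\emptyset)\to1$. Integrate this over the law of $\tilde\beta$ and use (11). For the process driven by $\theta_n\Gamma_n\Pi_n$, which has $\beta=0$, we obtain
$$\mathrm P(\hat I_n\ne\emptyset)\ge1-2/k\tag{12}$$
for all large $n$ in the subsequence.

Take $\varepsilon$ so small that $|\Gamma_n-1|\le1/k$. This process then has $\gamma_n\le k^{-2}+C/\nu_n$. For each $k$, choose $n_k>n_{k-1}$ satisfying (12) and $\nu_{n_k}\ge k$. Use the corresponding process at $n=n_k$, and a Poisson process with $\beta=0$ at all other $n$. This proves (i).

*Step 4: proof of (ii).* By Appendix A, $V$ now contains a wave. We use it for every $n$, so the remainder in (9) vanishes and Step 2 is not needed. For each $k$ we have one field $\Gamma^{(k)}$. Let $\Gamma^{(k)}_n$ denote this field in the original coordinates of $W_n$. We construct $\Lambda^{(k)}=\prod_{2\le j\le k}\Gamma^{(j)}_{n_j}$ recursively, with independent factors and $\Lambda^{(1)}=1$.

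Given $n_2,\dots,n_{k-1}$, choose $\varepsilon$ so that
$$|\log\Gamma^{(k)}|\le2^{-k}/(1+\tau_{n_2}+\dots+\tau_{n_{k-1}}).$$
The field $\Lambda^{(k-1)}$ is bounded and has finite dependence range. Since $L_n\to\infty$, the Cox processes driven by $\rho_n(\cdot;\beta)\Lambda^{(k-1)}$ have $\gamma_n\to0$. As in Step 3, there is $n_k>n_{k-1}$ at which (12) holds for the driving intensity $\theta_{n_k}\Lambda^{(k)}$.

The products converge uniformly to a bounded stationary field $\Lambda$ with mean one, and
$$|\Lambda-\Lambda^{(k)}|\le C2^{-k}/(1+\tau_{n_k}).$$
By (8), replacing $\Lambda^{(k)}$ by $\Lambda$ changes the probability in (12) by at most $C2^{-k}$. Being a uniform limit of fields with finite dependence range, $\Lambda$ has covariance tending to zero at infinity. ∎

## E Proof of Proposition 2

In normalized coordinates $W$ and $z$ do not depend on $n$. Constants may depend on them and, in (i), on $\beta$. All spans, including $V$, are now real.

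(i) Let $V^+$ be the span of the coordinates of $z$ and their first partial derivatives. Put
$$Q_r=\{y:y+B_{2r}\subset Q\},\qquad |f|_r^2=\int_Q\int_{Q_r}\|F_f(x,y)\|^2dy\,dx .$$
Suppose that $f\in V^+$ and $F_f\equiv0$. Differentiating in $x$ gives $\int_Qf'(q+x)f(q+y)\,dq=0$ for all $f'\in V^+$ and all interior $x,y$. Taking $f'=f$ and $x=y$ shows that $f=0$. As $V^+$ is finite-dimensional, $|\cdot|_r$ is therefore a norm on $V^+$ for some $r>0$.

By the hypothesis and compactness, $|h^\top\nabla v-v'|_r\ge2c\|h\|\|b^\circ\|$ for all $h$, $v=b^\top z$ and $v'\in V$. By Rademacher's theorem and dominated convergence, $T_hv-v-h^\top\nabla v$ is $o(\|h\|)\|b^\circ\|$ in $L^1(Q+Q_r)$. So there is $r'\le r$ such that
$$|T_hv-v'|_r\ge c\|h\|\|b^\circ\|,\qquad\|h\|\le2r'.$$

Define $G$ as in Appendix B, with $r'$ in place of $r$. For $t,t'\in G$ with $s_{t'}\le s_t$, (3) gives $|T_{t'-t}v^t-v^{t'}|_r\le C\epsilon s_t$. Thus $G$ has diameter at most $C\epsilon$. By stationarity,
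$$\mathrm P(S>1/\epsilon)=\mathbb E|G|/|B_{r'}|\le C\epsilon^d .$$
In particular $S=O_P(1)$, which was the only use of C5 in deriving (6).

We have $\mathbb E\{\mu(W)-\xi(W)\}^2\le C/\tau$, so C4 gives $\mathrm P\{\xi(W)\le2|W|\}\to1$. Since $S$ is a function of $\mathbf Y$, (6), (7) and Markov's inequality yield
$$\mathrm P(m_n^{1/2}\|\eta^\circ\|>t)\le\mathbb E\min\{1,C(S/t)^{2d}\}+o(1)\le Ct^{-d}+o(1).$$

(ii) Extend $z_j$ to a Lipschitz function $f$ on $\mathbb R^d$ that is periodic with cell $[-2d,2d]^d$ and has mean zero. Let $U$ be uniform on the cell and put $\Lambda_n=1+t\tau_n^{-1/2}f(\cdot+U)$. For large $n$ this is a positive stationary field with mean one, and $\gamma_n=O(1/\tau_n)$.

Poisson laws with intensities $\rho$ and $\rho'$ satisfy $d_{TV}^2\le\int(\sqrt\rho-\sqrt{\rho'})^2$. If $\|U\|\le a/t$, the squared distance between the conditional law of the Cox process and the Poisson law in the statement is therefore at most $Ca^2+o(1)$. This is below $1/16$ for a small constant $a$ and large $n$. On this event the rule selects $j$ with conditional probability at least $1/4$, and the event has probability at least $ct^{-d}$. ∎
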